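# Learning Automata That Are ε-Optimal in Every Oblivious Environment, with Order r log r States for Fixed ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aggarwal, Liu and Levitin showed that their Optimistic Probabilistically-Switch-Action-on-Failure automaton (PSAFA) is ε-optimal in every stationary environment. We remove the assumption of stationarity. Call an environment *oblivious* if its penalty probabilities vary in an arbitrary way that is fixed in advance. We construct the Geared PSAFA, a fixed structure stochastic automaton with $r$ actions and $O(r\varepsilon^{-4}\log(r/\varepsilon))$ states. In every oblivious environment, its expected average penalty on every sufficiently long interval exceeds that of the best action on the interval by at most ε. It has no clock, never changes action after a success, and can change action after any failure. For each fixed $\varepsilon\le1/16$, its number of states has the optimal order $r\log r$, which is needed even in stationary environments. With suitable parameters and fixed $r$, its stationary error also decays faster than any power of the number of states. A second automaton, which may switch after a success, has the same interval guarantee with $O(r\varepsilon^{-2}\log^2r)$ states. The required intervals are very long, and the optimal dependence on ε is not determined here.

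## I. Introduction

A learning automaton (LA) repeatedly selects one of $r$ actions and sees only whether that action was rewarded or punished. In a fixed structure stochastic automaton (FSSA), all memory resides in a finite set of states, and the transition rule never changes (Tsetlin, 1962; Narendra & Thathachar, 2012). The classical theory mostly concerns stationary environments. There the Krinsky automaton is ε-optimal for all penalty probabilities, and Cover and Hellman (1970) found the best performance attainable with a given memory for two actions and two hypotheses.

Aggarwal, Liu and Levitin (n.d.) introduced the PSAFA, denoted Ж, in which any failure may cause a change of action. Their main result is that its Optimistic variant is ε-optimal in all stationary environments. The ratio of the limiting probabilities of a better and a worse action grows as a power of the depth. Their motivation was adaptability in non-stationary environments, which their analysis does not cover. We ask how many states an FSSA needs in order to be ε-optimal in all oblivious environments at once.

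The nearest results come from online learning with bounded memory. Lu and Lu (2011) obtain small regret with a number of states exponential in $r$. They also give an exponential lower bound in their model. Our theorems show that such a bound does not extend to random transitions in oblivious environments. When the penalties of all actions are observed, Peng and Rubinstein (2023) need only $\mathrm{polylog}(rT)$ bits over $T$ steps. When only the selected action is observed, Xu and Zhao (2020) gave algorithms with sublinear memory. Braverman, Garg, Wang, Woodruff and Zhou (2026) and Brukhim, Cesa-Bianchi and Ciliberto (2026) obtain sublinear regret with $\mathrm{polylog}(rT)$ bits. For fixed ε, these last bounds amount to $\exp(\mathrm{polylog}\,r)$ states.

We prove that, for fixed $\varepsilon\le1/16$, the least number of states is $\Theta(r\log r)$. Equivalently, the memory needed is $\log_2r+\log_2\log_2r+O_\varepsilon(1)$ bits. We know of no published bound for this problem that is nearly linear in $r$. The algorithms just cited learn much faster than ours, so the improvement is in memory. Some restriction on the environment is necessary, because roughly $\sqrt r$ bits are needed when penalties may react to past actions (Peng & Rubinstein, 2023).

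The closest work in method is that of Feige, Koren and Tennenholtz (2017). Their learner can only stay with an action or switch at random. It picks a random time scale on which the best action is nearly stationary, and then applies a threshold. They do not optimize memory. We borrow the random time scale, which also appears in Drucker (2013). We also use a counter that estimates a probability (Samaniego, 1973), a small uniform sharing of weight among actions (Herbster & Warmuth, 1998), and very small transition probabilities (Hellman & Cover, 1970). Our second automaton imitates the multiplicative iteration of Cover (1984).

Section II defines the model and gives the lower bound. Section III shows that the Optimistic PSAFA with a harmonic schedule fails in a periodic environment, and then analyzes the two new automata. Section IV discusses limitations and open questions.

## II. Fundamental Concepts of LA in Oblivious Environments

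Time is indexed by $n=0,1,\dots$, and $r\ge2$.

**Environment.** An oblivious environment consists of

* the actions $\alpha_1,\dots,\alpha_r$;
* the responses $\beta(n)\in\{0,1\}$, where 1 is a penalty;
* numbers $c_i(n)\in[0,1]$, fixed in advance. If $\alpha_i$ is selected at instant $n$, it is punished with probability $c_i(n)$, whatever the past.

The environment is *stationary* if $c_i(n)=c_i$. Deterministic penalty sequences are the case $c_i(n)\in\{0,1\}$.

**Automaton.** An FSSA consists of

* a finite set of states, each committed to one action;
* transition probabilities that depend only on the present state and response.

Let $M(n)=E\beta(n)$. The *regret* on an interval $I$ of instants is

$$R(I)=\frac1{|I|}\sum_{n\in I}M(n)-\min_j\frac1{|I|}\sum_{n\in I}c_j(n).\tag{1}$$

An FSSA is *uniformly ε-optimal* if there is a $T$ such that $R(I)\le\varepsilon$ for every oblivious environment, every initial state and every interval with $|I|\ge T$. Let $S(r,\varepsilon)$ be the least number of states of such an automaton.

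The following lower bound uses a standard tool, the Markov chain tree theorem (Leighton & Rivest, 1986). For a finite chain with one recurrent class, the stationary probability of a state is proportional to the total weight of the spanning trees directed towards it. The weight of a tree is the product of its transition probabilities.

**Proposition 1.** Let $r\ge3$ and $0<\varepsilon\le1/16$. Suppose that an FSSA with $s$ states, started in a given state, has long-run average penalty at most $\min_ic_i+\varepsilon$ in every stationary environment. Then $s\ge r\ln(r/2)/(36\varepsilon)$.

**Proof.** Let $p_i$ be the long-run frequency of $\alpha_i$ when all penalty probabilities are $1/2$, and let $s_i$ be the number of states committed to $\alpha_i$. Fewer than $r/2$ actions have $p_i>2/r$, and fewer than $r/2$ have $s_i>2s/r$. Choose $j$ with neither property, and lower $c_j$ to $1/2-4\varepsilon$. By hypothesis, the new frequency $p_j'$ is at least $3/4$.

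Add a return to the initial state with a small probability at each step, so that there is one recurrent class. Lowering $c_j$ multiplies each transition probability out of a state of $\alpha_j$ by a factor in $[1-8\varepsilon,1+8\varepsilon]$, and changes no other. Apply the tree theorem and let the return probability tend to zero. The stationary laws tend to the long-run frequencies, so

$$p_j'(1-p_j)\le\Big(\frac{1+8\varepsilon}{1-8\varepsilon}\Big)^{s_j}p_j(1-p_j')\le e^{18\varepsilon s_j}p_j(1-p_j').$$

Hence $e^{36\varepsilon s/r}\ge3(r-2)/2\ge r/2$. ∎

## III. The Geared and Nested Learning Automata

### A. Optimistic Ж(r,D)

The automaton of Aggarwal, Liu and Levitin has states $(i,d)$ with $1\le d\le D$. After a failure at depth $d$, it moves to depth 1 of the next action with probability $\theta_d$. In every other case it moves to $(i,\min(d+1,D))$. Harmonic schedules $\theta_d\approx1/d$ produce its power law, but they do not give uniform ε-optimality.

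**Proposition 2.** Let $r=2$, $D\ge2$ and $1/(d+1)\le\theta_d\le1/d$. There is an environment of period $2D$ in which the long-run regret of the Optimistic Ж is at least $1/768$.

**Proof.** Let $c_1(n)=1/4$. Let $c_2(n)$ be 0 in the first half of each period and 1 in the second, so that $\alpha_1$ is the better action. Fix a period, and let $\tau$ count the selections of $\alpha_2$ in its first half.

If $\tau\ge1$, the second half starts on $\alpha_2$ at depth at least $\tau$. The conditional expected number of selections of $\alpha_2$ in that half is then at least $\sum_{u=0}^{\tau-1}(1-1/\tau)^u\ge\tau/2$. So the expected excess penalty over the period is at least $\frac38E\tau-\frac14E\tau=E\tau/8$.

Each step on $\alpha_1$ causes a switch with probability at least $1/(4(D+1))$. After $u<D$ steps of the period, the automaton is therefore on $\alpha_2$ with probability at least $u/(8(D+1))$. Thus $E\tau\ge D(D-1)/(16(D+1))\ge D/48$. Dividing $E\tau/8$ by $2D$ gives the claim. ∎

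### B. Geared Ж(r,D,K)

We keep the optimistic principle that depth can increase after either response, and add two mechanisms. A newly drawn action occasionally inherits the depth of its predecessor. In addition, the whole chain runs at one of $K$ speeds, called gears.

The states are $(i,d,k)$ with $1\le i\le r$, $0\le d\le D$ and $1\le k\le K$. State $(i,d,k)$ is committed to $\alpha_i$. Fix $\gamma\in(0,1)$ and put

$$b_d=1-\frac dD,\qquad\lambda_0=1,\qquad\lambda_{d+1}=\frac{\lambda_d}{1+b_d},\qquad\Lambda=D2^D,\qquad L=\Lambda^{K+1}.\tag{2}$$

In state $(i,d,k)$ let $\theta=\lambda_d\Lambda^{-k}$. The transitions are as follows.

1) If $d<D$, then after either response the automaton *advances* to depth $d+1$ with probability $\theta$.

2) After a penalty, it *redraws* with probability $\theta$. This event is disjoint from an advance. The new action is uniform among all $r$ actions. The depth is kept with probability $\gamma$ and is reset to 0 otherwise.

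3) In the remaining cases $(i,d)$ is unchanged.

4) Independently of all this, with probability $\rho=1/(DL)$ the gear is replaced by a uniformly chosen one.

Thus the action changes only after a failure, and every failure changes it with positive probability.

**Theorem 1.** Let $B=\ln(r/\gamma)+4$ and $D\ge4B$. For every oblivious environment, initial state and interval $I$, the Geared Ж satisfies

$$R(I)\le\gamma+\frac2{\sqrt K}+5\sqrt{\frac BD}+\frac{(D+2)L}{|I|}.\tag{3}$$

In particular, let $0<\varepsilon<1$, $\gamma=\varepsilon/4$, $K=\lceil64/\varepsilon^2\rceil$ and $D=\lceil400B/\varepsilon^2\rceil$. Then the automaton is uniformly ε-optimal, with $O(r\varepsilon^{-4}\ln(r/\varepsilon))$ states and $T=(r/\varepsilon)^{O(\varepsilon^{-4})}$.

We first show that the average penalty is at most about the average of $b_d$. We then show that any action with a steady penalty rate drives the average of $b_d$ down to about that rate. Finally, every action is steady in most gears.

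For Lemmas 1–3, hold the gear at $k$ and write

$$h=\Lambda^k,\qquad H=\Lambda^{k+1},\qquad\theta_d=\lambda_d/h,\qquad W=\lceil\sqrt{BD}\,\rceil.$$

Then $W<D$. The sequence $\theta_d$ is decreasing, and $\lambda_D\ge2^{-D}$ gives

$$\frac1{H\theta_d}\le\frac1D\qquad(0\le d\le D).\tag{4}$$

Consider $H$ consecutive instants, relabeled $0,\dots,H-1$, with an arbitrary initial distribution. Let $\langle\cdot\rangle$ denote the average over them. Let $X_d(n)$ be the probability of depth $d$ at instant $n$. Let $Y_d(n)\le X_d(n)$ be the probability of depth $d$ together with $\beta(n)=1$.

**Lemma 1.** $\displaystyle\langle M\rangle\le\sum_db_d\langle X_d\rangle+\gamma+\frac2W+\frac{W+1}D.$

**Proof.** For $1\le d\le D$, the probability flows into and out of depth $d$ give

$$\frac{X_d(n+1)-X_d(n)}{\theta_d}=(1+b_{d-1})X_{d-1}(n)-\mathbf 1_{d<D}X_d(n)-(1-\gamma)Y_d(n).\tag{5}$$

Sum over $1\le d\le t$ and average over $n$. The left side telescopes, and by (4) it has absolute value at most $1/D$. Taking $t=D$ gives

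$$(1-\gamma)\sum_{d\ge1}\langle Y_d\rangle\le\langle X_0\rangle+\sum_db_d\langle X_d\rangle+\frac1D.$$

Since $M=\sum_dY_d$, it follows that

$$\langle M\rangle\le2\langle X_0\rangle+\sum_db_d\langle X_d\rangle+\gamma+\frac1D.\tag{6}$$

Now choose $t\in\{1,\dots,W\}$ with $\langle X_t\rangle\le1/W$. For $d\le t$, the right side of (5) is at least $(2-(d-1)/D)X_{d-1}-2X_d$. Therefore

$$\frac1D\ge2\langle X_0\rangle-2\langle X_t\rangle-\frac{t-1}D.$$

So $2\langle X_0\rangle\le2/W+W/D$, which we substitute in (6). ∎

Fix an action $\alpha_j$ and put $a=\langle c_j\rangle$. Later instants do not affect the averages, so we may set $c_j(n)=a$ for $n\ge H$. Divide time into blocks of length $h$, and let $\hat c(n)$ be the mean of $c_j$ on the block containing $n$. Define

$$\sigma^2=\langle(\hat c-a)^2\rangle,\qquad\omega(n)=\sup_{\ell\ge1}\frac1\ell\sum_{u=1}^{\ell}|\hat c(n+u)-a|.$$

The Hardy–Littlewood maximal inequality gives

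$$\langle\omega\rangle\le2\sigma.\tag{7}$$

To see this, suppose that $\omega(n)>y$. Then $n+1$ begins an interval on which $(\hat c-a)^2$ has mean greater than $y^2$. Choosing such intervals greedily from the left covers all these points $n+1$ by disjoint intervals, whose total length is at most $H\sigma^2/y^2$. Hence $\langle\omega\rangle\le\int_0^\infty\min(1,\sigma^2/y^2)\,dy=2\sigma$.

Let $0\le d<D-W$ and $d<t\le d+W$. Define $U_d(t,n)$ as the probability that the automaton, started in $(j,t)$ at instant $n$, reaches depth $d+W+1$ before any redraw. Put $U_d(d+W+1,n)=1$. Then

$$U_d(t,n)=\theta_tU_d(t+1,n+1)+\big(1-\theta_t-\theta_tc_j(n)\big)U_d(t,n+1).\tag{8}$$

**Lemma 2.** $U_d(d+1,n+1)\ge(1+a)^{-W}\exp(-W\omega(n)-2)$.

**Proof.** The climb consists of $W$ advances. Introduce an auxiliary climb that, at depth $t$, advances with probability $(1+a)\theta_t$ and waits with probability $p=1-(1+a)\theta_t$. At instant $n+u$, the true probability of neither advancing nor redrawing is $q=1-(1+c_j(n+u))\theta_t$. Both $p$ and $q$ are at least $1/2$. Writing $\tilde E$ for the auxiliary expectation, we have

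$$U_d(d+1,n+1)=(1+a)^{-W}\,\tilde E\prod_{\text{waiting steps}}\frac qp.$$

Let $w(u)$ be the auxiliary expectation of the value $\theta_t$ in use at instant $n+u$, counted as zero once the climb has ended. Depth only increases, so $w$ is nonincreasing, and $w(1)\le1/h$. Counting advances gives $(1+a)\sum_uw(u)=W$. Also,

$$p\ln\frac qp\ge(q-p)-\frac{(q-p)^2}q\ge-\theta_t\big(c_j(n+u)-a\big)-\frac{2\theta_t}h.$$

Jensen's inequality and $2W/h\le1$ now give

$$\ln U_d(d+1,n+1)\ge-W\ln(1+a)-\sum_{u\ge1}w(u)\big(c_j(n+u)-a\big)-1.\tag{9}$$

The sum of $c_j-\hat c$ vanishes on a full block and is at most $h/2$ on any part of a block. Hence $\sum_{u=1}^\ell(c_j(n+u)-a)\le\ell\omega(n)+h$ for every $\ell$. Multiply by $w(\ell)-w(\ell+1)\ge0$ and sum over $\ell$. This bounds the sum in (9) by $\omega(n)\sum_uw(u)+hw(1)\le W\omega(n)+1$. ∎

**Lemma 3.** $\displaystyle\sum_db_d\langle X_d\rangle\le a+4\sigma+\frac WD+\frac{2(B-1)}W.$

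**Proof.** Put $\kappa=\gamma/r$ and fix $d<D-W$. If the state at instant $n$ is $(i,t)$ with $d<t\le d+W$, define $\varphi_n=U_d(t,n)$ when $i=j$, and $\varphi_n=\kappa U_d(t,n)$ when $i\ne j$. At all other depths define $\varphi_n=0$. Let $\chi_n$ indicate an advance from depth $d+W$ at step $n$.

We bound the conditional expectation of $\varphi_{n+1}+\chi_n$ from below, according to the present state.

* From $(j,t)$ with $d<t\le d+W$, it is at least $\varphi_n$, by (8).
* From $(i,t)$ with $i\ne j$ and $d<t\le d+W$, a redraw leads to $(j,t)$ with probability $\kappa$. The expectation is therefore at least
$$\kappa\theta_tU_d(t+1,n+1)+\big[\kappa\theta_tc_i(n)+\kappa(1-\theta_t-\theta_tc_i(n))\big]U_d(t,n+1).$$
The terms in $c_i(n)$ cancel, and (8) shows that the result is at least $\varphi_n$.
* From depth $d$, it is at least $\kappa\theta_dU_d(d+1,n+1)$, while $\varphi_n=0$.
* From any other depth, it is at least $0=\varphi_n$.

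Take expectations and sum over $0\le n<H$. Since $0\le\varphi_n\le1$,

$$\kappa\theta_d\sum_nX_d(n)U_d(d+1,n+1)\le\theta_{d+W}\sum_nX_{d+W}(n)+1.$$

Divide by $H\theta_{d+W}$, and use (4), Lemma 2 and $\theta_d/\theta_{d+W}\ge(1+b_{d+W})^W$. Summing over $d$ gives

$$\sum_{d<D-W}\Big\langle X_d\exp\Big(W\Big[\ln\frac{1+b_{d+W}}{1+a}-\omega\Big]\Big)\Big\rangle\le\frac{2e^2r}\gamma.\tag{10}$$

For $0\le d\le D$ let

$$y_d(n)=\max\Big\{0,\ \tfrac12\big(b_d-W/D-a\big)-\omega(n)\Big\}.$$

If $y_d(n)>0$, then $d<D-W$ and $b_{d+W}>a$. In that case the square bracket in (10) is at least $y_d(n)$, because $\ln(1+x)$ has slope at least $1/2$ on $[0,1]$. Thus

$$\sum_d\langle X_de^{Wy_d}\rangle\le1+2e^2r/\gamma\le e^{B-1}.$$

By Jensen's inequality, $\sum_d\langle X_dy_d\rangle\le(B-1)/W$. Finally, $b_d\le a+W/D+2\omega(n)+2y_d(n)$. Average this with the weights $X_d(n)$ and apply (7). ∎

**Proof of Theorem 1.** Lemmas 1 and 3 and the choice of $W$ give, in a fixed gear,

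$$\langle M\rangle\le\langle c_j\rangle+4\sigma+\gamma+4\sqrt{B/D}+3/D.\tag{11}$$

Let $J$ be a window of $L$ instants. For $1\le k\le K+1$, divide $J$ into blocks of length $\Lambda^k$, and let $A_k$ be the function obtained by averaging $c_j$ on each block. Let $\sigma_k^2$ be the mean of $(A_k-A_{k+1})^2$ on $J$. The partitions are nested, so these differences are orthogonal. Hence $\sum_{k\le K}\sigma_k^2$ is the variance of $A_1$ on $J$, which is at most $1/4$. By the Cauchy–Schwarz inequality,

$$\frac1K\sum_{k=1}^K4\sigma_k\le\frac2{\sqrt K}.\tag{12}$$

If the gear is $k$ throughout $J$, apply (11) to each block of length $\Lambda^{k+1}$. The mean of $\sigma$ over these blocks is at most $\sigma_k$.

Suppose that $J$ starts at instant $n_0$. Except with probability at most $(1-\rho)^{n_0}+\rho L$, rule 4 has acted before $J$ and does not act within $J$. Conditionally on this event, the gear is uniform. Given also the gear and the past, the process in $J$ is the fixed-gear chain, because rule 4 uses independent randomness. Since (11) allows any initial distribution, the mean of $M-c_j$ on $J$ is at most

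$$\gamma+2/\sqrt K+4\sqrt{B/D}+4/D+(1-\rho)^{n_0}.$$

Here $4/D\le\sqrt{B/D}$. Divide $I$ into such windows and a remainder shorter than $L$. The terms $L(1-\rho)^{n_0}$ sum to at most $L+1/\rho=(D+1)L$, and the remainder contributes at most $L$. As $j$ was arbitrary, (3) follows.

For the stated parameters and $|I|\ge4(D+2)L/\varepsilon$, each term of (3) is at most $\varepsilon/4$. There are $r(D+1)K$ states, and $\ln L=O(KD)$. ∎

We next return to stationary environments, where the gears do not affect the limiting action probabilities.

**Theorem 2.** Consider a stationary environment with all $c_i>0$. Let $\alpha_u$ be a best action, and let $\Delta=c_v-c_u>0$. The limiting probability that the Geared Ж selects $\alpha_v$ satisfies

$$p_v\le\gamma/\Delta+3\exp(-D\Delta^2/20).\tag{13}$$

**Proof.** The chain is irreducible and aperiodic. In gear $k$, the transition matrix of $(i,d)$ is $\mathrm{Id}+\Lambda^{-k}Q$, where $Q$ does not depend on $k$. The limiting law is therefore the product of a uniform gear and the probability vector $x$ with $xQ=0$.

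Put $Y_d=\sum_ic_ix_{i,d}$. The balance equations say that $(1+c_i)x_{i,0}$ does not depend on $i$, and that

$$(\mathbf 1_{d<D}+c_i)\,x_{i,d}=(1+b_{d-1})x_{i,d-1}+\gamma Y_d/r\qquad(1\le d\le D).\tag{14}$$

Induction gives $x_{i,d}\le x_{u,d}$, so $Y_d/r\le x_{u,d}$. For $z_d=x_{v,d}/x_{u,d}$, equation (14) then gives

$$(\mathbf 1_{d<D}+c_v)z_d\le(\mathbf 1_{d<D}+c_u)z_{d-1}+\gamma.$$

The corresponding affine map has fixed point $\gamma/\Delta$ and slope between 0 and $1-\Delta/2$. Since $z_0\le1$, we get $z_d\le\gamma/\Delta+(1-\Delta/2)^d$.

Let $\ell=\lfloor D\Delta/4\rfloor$. For $1\le d\le2\ell$ we have $b_{d-1}\ge1-\Delta/2$, while $c_u\le1-\Delta$. So (14) gives $x_{u,d}\ge(1+\Delta/4)x_{u,d-1}$ in this range, and hence $\sum_{d<\ell}x_{u,d}\le(1+\Delta/4)^{-\ell}$. Splitting $p_v=\sum_dx_{u,d}z_d$ at $d=\ell$ yields

$$p_v\le\gamma/\Delta+2(1+\Delta/4)^{-\ell}.$$

Now use $\ell\ge D\Delta/4-1$ and $\ln(1+\Delta/4)\ge\Delta/5$. ∎

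For example, fix $r$ and take $K=q^2$, $D=q^3$ and $\gamma=e^{-q}$, with $q\to\infty$. These automata have about $rq^5$ states and long-run regret $O(1/q)$, uniformly over oblivious environments. In each environment of Theorem 2, the ratio $p_u/p_v$ is at least a constant times $e^q$. It thus grows faster than every power of the number of states.

### C. Nested automaton

If switching after a success is allowed, the exponent of $1/\varepsilon$ can be halved at the cost of another logarithm of $r$.

Choose small positive numbers $\eta_d,\mu_d\le1/4$ for $1\le d\le K$. The *fan of depth $k$* has states $(i,d)$ with $1\le d\le k$, committed to $\alpha_i$. It makes one of three mutually exclusive moves.

1) After either response, with probability $\eta_d$ it *restarts* at depth 1 with a uniformly chosen action.

2) If $d<k$, it advances to $(i,d+1)$ with probability $\mu_d$ after a reward, and with probability $\mu_d/2$ after a penalty.

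3) Otherwise it stays where it is.

The Nested automaton is the disjoint union of the fans of depths $1,\dots,K$. At each step, with a small probability $\rho$ it restarts in a uniformly chosen fan. Otherwise it follows its present fan. It has $rK(K+1)/2$ states.

**Theorem 3.** Let $0<\varepsilon<1$ and $K=\lceil4(\ln r+1)/\varepsilon\rceil$. There are values of $\eta_d,\mu_d,\rho$, depending only on $r$ and ε, for which the Nested automaton is uniformly ε-optimal.

Extend the environment arbitrarily to negative $n$, and put $f_i(n)=1-c_i(n)/2\in[1/2,1]$. An advance from $(i,d)$ then has probability $\mu_df_i(n)$. Write $\circ$ for the coordinatewise product and $\|\cdot\|$ for the $\ell_1$ norm.

Let $\nu_1(n)$ be the uniform vector. For $d=1,\dots,K$, define $\pi_d$ and $\nu_{d+1}$ as the bounded solutions on $\mathbb Z$ of

$$\pi_d(n)=(1-\eta_d)\pi_d(n-1)+\eta_d\nu_d(n),\tag{15}$$

$$\nu_{d+1}(n)=\mu_d\,\pi_d(n)\circ f(n)+\big(1-\mu_dG_d(n)\big)\nu_{d+1}(n+1),\tag{16}$$

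where $G_d(n)=\pi_d(n)\cdot f(n)$. Iterating shows that $\pi_d$ is a convex combination of present and past values of $\nu_d$. Likewise, $\nu_{d+1}$ is a convex combination of present and future values of $\pi_d\circ f/G_d$. All of these are therefore probability vectors, with coordinates at least $\delta=2^{-K}/r$.

The proof uses integers $N_d$, block lengths $h_0=1,h_1,\dots,h_K$, and a window length $L$. Each block length divides the next, and $h_K$ divides $L$. We choose the parameters in the order

$$\eta_1,\ (N_1,h_1),\ \mu_1,\ \eta_2,\ (N_2,h_2),\ \mu_2,\ \dots,\ \mu_K,\ L.\tag{17}$$

Every requirement below asks that a probability be small, or a length large, in terms of $r$, ε and earlier entries of (17). The requirements can therefore be met together.

**Lemma 4.** Let $\xi_d=28^{d-K}\varepsilon/24$. The parameters can be chosen so that the following hold in every oblivious environment, for $1\le d\le K$.

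(a) Start a fan of depth at least $d$ at instant $n$, at depth 1 and with a uniform action. The law of its action on first reaching depth $d$ is within $\xi_d$ of $\nu_d(n)$.

(b) Start the fan of depth $d$ in any state, at least $N_d$ steps before instant $n$. The vector of probabilities of the states $(i,d)$ at instant $n$ is within $2\xi_d$ of $\pi_d(n)$.

**Proof.** Statement (a) is trivial for $d=1$.

*Statement (a) for $d$ implies (b) for $d$.* By the Markov property, we may start exactly $N_d$ steps before $n$. From any state, depth $d$ is reached within $d$ steps with probability at least $\prod_{t<d}(\mu_t/2)$. So the expected time to reach it is bounded by a number $\tau$ that depends only on earlier parameters.

Mark steps independently with probability $\eta_d$. Let restarts from depth $d$ occur at the marked steps, and ignore the marks at smaller depths. Let $n-u-1$ be the last marked step before $n$, so that the value $u\ge0$ has probability $\eta_d(1-\eta_d)^u$. Fix an integer $\ell$. We exclude three events.

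* The event that $u\notin[\ell,N_d-\ell)$ has probability at most $\eta_d\ell+(1-\eta_d)^{N_d-\ell}$.
* Given $u$ in that range, the depth at the marked step is less than $d$ with probability at most $\eta_d\ell+\tau/\ell$. Indeed, this requires either a mark in the preceding $\ell$ steps or a failure to reach depth $d$ during them.
* The fresh climb begun at instant $n-u$ is unfinished at instant $n$ with probability at most $\tau/\ell$.

Choose $\ell$ large, then $\eta_d$ small, then $N_d$ large, so that the total is at most $\xi_d/2$. Outside these events, the state at instant $n$ has depth $d$ and the action produced by a fresh climb begun at $n-u$. By (a), the law of the action produced by such a climb is within $\xi_d$ of $\sum_u\eta_d(1-\eta_d)^u\nu_d(n-u)=\pi_d(n)$. This proves (b).

*Statement (b) for $d$ implies (a) for $d+1$.* Write $\mu=\mu_d$ and $N=N_d$, and require $\mu N\le\xi_d/2$. Start the climb at $n_0$. Let $A(n)$ be the probability that depth $d+1$ has not been reached by instant $n$. Let $x_i(n)$ be the probability of this event together with state $(i,d)$ at instant $n$. The sum $\sum_nA(n)$ is finite, the law on arrival is $\sum_n\mu\,x(n)\circ f(n)$, and $A(n+1)=A(n)-\mu\,x(n)\cdot f(n)$.

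Put $z(n)=x(n)-A(n)\pi_d(n)$ and $Z=\mu\sum_{n\ge n_0}\|z(n)\|$. By (16),

$$\begin{aligned}&\mu\,x(n)\circ f(n)+A(n+1)\nu_{d+1}(n+1)-A(n)\nu_{d+1}(n)\\&\qquad=\mu\,z(n)\circ f(n)-\mu\,\big(z(n)\cdot f(n)\big)\nu_{d+1}(n+1).\end{aligned}$$

Summing over $n$ shows that the law on arrival is within $2Z$ of $\nu_{d+1}(n_0)$.

Over $N$ steps, the climb can be coupled with the fan of depth $d$ until an advance to depth $d+1$ occurs. This has probability at most $\mu N$. By (b), for $n\ge n_0+N$,

$$\|z(n)\|\le(2\xi_d+2\mu N)A(n-N)\le3\xi_dA(n-N).$$

At the first $N$ instants, $\|z(n)\|\le2$. Hence $Z\le\xi_d+3\xi_d\,\mu\sum_nA(n)$. On the other hand,

$$1=\mu\sum_nx(n)\cdot f(n)\ge\tfrac12\mu\sum_nA(n)-Z.$$

Together these give $Z\le7\xi_d+6\xi_dZ$. Since $\xi_d\le1/12$, we obtain $2Z\le28\xi_d=\xi_{d+1}$. ∎

**Lemma 5.** The parameters can also be chosen so that, for every action $\alpha_j$ and every window of $L$ instants,

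$$\sum_{d=1}^K\langle f_j-G_d\rangle\le\ln r+1,$$

where $\langle\cdot\rangle$ now denotes the average over the window.

**Proof.** Fix $d$. Write $f,\pi,\nu,\nu^+$ for the $j$th coordinates of $f,\pi_d,\nu_d,\nu_{d+1}$, and put $g=\ln(\nu/\pi)$. By (16),

$$\ln\frac{\nu^+(n+1)}{\nu^+(n)}=\ln\Big(1-\mu_d\frac{f\pi}{\nu^+}\Big)-\ln(1-\mu_dG_d)\le-\mu_d\frac{f\pi}{\nu^+}+\mu_dG_d+\mu_d^2,$$

where the right-hand expressions are evaluated at $n$. Average over the window and use $\pi/\nu^+\ge1+\ln(\pi/\nu^+)$. This gives

$$\langle f-G_d\rangle\le\Big\langle f\ln\frac{\nu^+}\nu\Big\rangle+\langle fg\rangle+\mu_d+\frac{\ln(1/\delta)}{\mu_dL}.\tag{18}$$

To bound $\langle fg\rangle$, observe that (15) gives

$$e^{g(n)}-1=\frac{1-\eta_d}{\eta_d}\Big(1-\frac{\pi(n-1)}{\pi(n)}\Big)\le\frac{1-\eta_d}{\eta_d}\ln\frac{\pi(n)}{\pi(n-1)}.$$

So the mean of $e^g-1$ on any block of length $h_d$ is at most $\ln(1/\delta)/(\eta_dh_d)$. By (15) and (16), $g$ changes by at most $(\mu_{d-1}+\eta_d)/\delta$ per step, where $\mu_0=0$.

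Let $f^{(d)}$ be obtained by averaging $f$ on the blocks of length $h_d$ of the window. Put $E_d=\langle f^{(d)}\ln f^{(d)}\rangle\in[-1/e,0]$. Replacing $f$ by $f^{(d-1)}$ changes $\langle fg\rangle$ by at most $h_{d-1}(\mu_{d-1}+\eta_d)/\delta$.

For $x,y>0$, maximizing over $g$ shows that

$$xg\le y(e^g-1)+x\ln(x/y)-x+y.$$

Apply this with $x=f^{(d-1)}$ and $y=f^{(d)}$. The blocks are nested, so $\langle x\rangle=\langle y\rangle$ and $\langle x\ln y\rangle=E_d$. Therefore

$$\langle fg\rangle\le E_{d-1}-E_d+\frac{\ln(1/\delta)}{\eta_dh_d}+\frac{h_{d-1}(\mu_{d-1}+\eta_d)}\delta.\tag{19}$$

In the order (17), we can make the last two terms of (18) and the last two terms of (19) total at most $1/(2K)$. Now sum over $d$. The first terms on the right of (18) telescope to $\langle f\ln(r\,\nu_{K+1,j})\rangle\le\ln r$. The differences $E_{d-1}-E_d$ sum to at most $1/e$. Since $1/e+1/2<1$, the lemma follows. ∎

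**Proof of Theorem 3.** Let $N=\max_dN_d$ and $\rho=\varepsilon/(6N)$. By Lemma 4(b), after $N$ steps in the fan of depth $k$, the law of the action is within $4\xi_k\le\varepsilon/6$ of $\pi_k(n)$. The expected penalty is then at most $2(1-G_k(n))+\varepsilon/6$.

Let $n\ge N$. Except with probability at most $\rho N+(1-\rho)^{n-N}$, a fan was drawn before instant $n-N$ and none has been drawn since. Conditionally on this event, the fan is uniform. As $c_j=2(1-f_j)$, we obtain

$$M(n)-c_j(n)\le\frac2K\sum_{k=1}^K\big(f_j(n)-G_k(n)\big)+\frac\varepsilon3+(1-\rho)^{n-N}.$$

Discard the instants of $I$ before $N$, and divide the rest into windows of length $L$ and a shorter remainder. By Lemma 5,

$$R(I)\le\frac{2(\ln r+1)}K+\frac\varepsilon3+\frac{L+N+1/\rho}{|I|}.$$

This is at most ε once $|I|\ge6(L+N+1/\rho)/\varepsilon$. ∎

Proposition 1 and Theorems 1 and 3 combine as follows.

**Corollary.** There is an absolute constant $C$ such that, for $r\ge3$ and $0<\varepsilon\le1/16$,

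$$\frac{r\ln(r/2)}{36\,\varepsilon}\le S(r,\varepsilon)\le Cr\min\Big\{\frac{\ln(r/\varepsilon)}{\varepsilon^4},\ \frac{\ln^2r}{\varepsilon^2}\Big\}.\tag{20}$$

For each fixed ε in this range, $S(r,\varepsilon)=\Theta(r\log r)$, and this order is attained by an automaton that switches action only on failure.

## IV. Conclusions and Future Work

For a fixed accuracy, ε-optimality in all oblivious environments requires the same order of memory as ε-optimality in stationary ones. The Geared PSAFA attains this order and keeps the defining switching behavior of the PSAFA. Its guarantee holds on every long interval and from every state, so it also follows a best action that changes sufficiently rarely.

The Geared PSAFA departs from the original fan in several ways. Its advances are random, its next action is drawn uniformly, and a switch preserves the gear and sometimes the depth. As usual for an FSSA, we count states and treat random transitions as free. Our transition probabilities are extremely small. The interval length in Theorem 1 is polynomial in $r$ for fixed ε, but the degree is of order $\varepsilon^{-4}$, and Theorem 3 gives no explicit length.

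We have not determined the joint dependence of $S(r,\varepsilon)$ on $r$ and ε. It would also be useful to know whether $O_\varepsilon(r\log r)$ states are compatible with intervals whose length is polynomial in both $r$ and $1/\varepsilon$.
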